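\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\topt}{\theta_{\rm opt}}

\begin{document}
\title{A Short Proof of the Structure of Exponent-Optimal Policies in
Hardware Constrained Dynamic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user that senses channels one at a time must decide when to
stop and transmit. For channels that are idle independently with a common
probability, Vassilaras and Alexandropoulos showed that the policy
maximizing the Large Deviations (LD) exponent of the user's queue is
monotone: if it stops in some state, it also stops when more channels have
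been sensed or more have been found idle. In this paper, we obtain both
properties from one telescoping sum. The proof assumes a positive arrival
rate at which the queue can be stabilized. It covers every optimal policy,
up to the irrelevant decisions at states that the policy never reaches,
and it gives the stopping threshold explicitly in terms of the optimal
exponent. As a consequence, we show that the greedy algorithm of the same
authors, whose optimality they left open, is not always optimal.
\end{abstract}

\section{Introduction}\label{sec:Introduction}
In Dynamic Spectrum Access (DSA), a Secondary User (SU) transmits on
channels that their licensed owners leave idle. A radio that senses one
channel at a time, and cannot transmit while doing so, pays for each
additional channel it senses with transmission time. The rule by which it
stops sensing therefore governs both its throughput and the delay of its
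packets.

In \cite{Jia}, this trade-off was cast as an optimal stopping problem for
the mean throughput and solved by backward induction, with look-ahead
rules as cheaper approximations. Vassilaras and Alexandropoulos \cite{VA}
replaced the throughput by the Large Deviations (LD) exponent that
controls the probability of long delays. Their main result, split into
Theorems~1 and~2 of \cite{VA}, is that the optimal policy matrix is
monotone along its rows and along its columns. Each half is proved by
unfolding the decision graph into a tree, admitting history-dependent
policies, copying a subtree from one state to another, and comparing the
rates leaf by leaf over an interval of exponents. We know of no other
proof. In the general theory of optimal stopping, Chow and Robbins
\cite{CR,CRS} identified the \emph{monotone case}, in which looking one
step ahead is optimal. In \cite[Sec.~2 and App.~A.1]{CI}, this case is
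treated through the Doob decomposition, and monotonicity of the expected
one-step ratio is noted as a sufficient condition. One-step rules for
exponential utility appear, for example, in \cite{BP}.

In this paper, we observe that once the exponent is frozen at its optimal
value, the problem of \cite{VA} falls into the monotone case. Its one-step
ratio is a product of an increasing function of the row index and an
increasing function of the column index, so both theorems follow together.
We keep the model of \cite{VA}: independent and identically distributed
(i.i.d.) channels, and a stabilizable queue with a positive arrival rate.
Freezing a parameter at the optimum is familiar from fractional
programming \cite{Din}, and the telescoping argument is the classical one
presented in \cite{CI}. Our contribution is their application to this
problem. The proof is written out in full and invokes no result from
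\cite{VA} or from optimal stopping theory.

\section{Problem Formulation}\label{sec:Problem}
There are $W$ channels, and each period has $K\ge W$ slots. Sensing a
channel takes one slot, and an idle channel carries $c>0$ packets per
slot. Let $X_k=1$ if the $k$th channel is idle and $X_k=0$ otherwise.
These variables are independent across channels and periods, with
$\mathbb{P}\{X_k=1\}=p$ and $q=1-p$. We take $0<p<1$; the trivial endpoints
are dealt with at the end of Section~\ref{sec:LD}. Write
$N_k=X_1+\dots+X_k$, with $N_0=0$.

A \emph{state} is a pair $(k,s)$ with $0\le s\le k\le W-1$, meaning that
$s$ of the first $k$ channels are idle. A \emph{policy} is a triangular
matrix $\bD$ indexed by the states, with entry $1$ for ``stop'' and $0$
for ``continue''. Sensing ends at the first time $\nu$ with
$\bD_{\nu,N_\nu}=1$, or at $\nu=W$ if there is none. The SU can then send
$cN_\nu(K-\nu)$ packets. The policy \emph{reaches} $(k,s)$ if the event
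$\{\nu\ge k,\ N_k=s\}$ has positive probability. Changing the entries at
unreached states does not change $\nu$.

Packets arrive according to a finite-state Markov chain with positive mean
rate and limiting log-moment generating function $\Lambda_A$. This
function is continuous and convex, vanishes at $0$, and tends to infinity
as $\theta\to\infty$. For $\theta\ge0$, put\footnote{The function
$f_{\bD}$ is the convex function plotted in \cite[Fig.~1]{VA} and written
there as $\Lambda_A(\theta)-\Lambda_S(-\theta)$. We spell out the service
term to fix its sign.}
\begin{align*}
L_{\bD}(\theta)&=\E\, e^{-\theta cN_\nu(K-\nu)},\\
f_{\bD}(\theta)&=\Lambda_A(\theta)+\log L_{\bD}(\theta).
\end{align*}
All channels are busy with probability $q^W$, so $L_{\bD}\ge q^W$ and
$f_{\bD}(\theta)\to\infty$. The \emph{LD exponent} $\theta^*(\bD)$ is the
largest root of $f_{\bD}$. It is the unique positive root when $\bD$ is
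stable, i.e., when its mean service rate exceeds the mean arrival rate,
and it is $0$ otherwise. By the intermediate value theorem,
\begin{equation}\label{eq:root}
f_{\bD}(\theta)<0\ \Longrightarrow\ \theta^*(\bD)>\theta .
\end{equation}
A policy is \emph{optimal} if it attains
$\topt=\max_{\bD}\theta^*(\bD)$. As in \cite{VA}, we assume that some
policy is stable, so that $\topt>0$.

\section{Maximizing the LD Exponent}\label{sec:LD}
Sensing one more channel in state $(k,s)$ forfeits $cs$ packets for
certain and gains $c(K-k-1)$ packets with probability $p$. For $\theta>0$,
this suggests the ratio
\begin{equation}\label{eq:rho}
\rho_\theta(k,s)=e^{\theta cs}\left(q+p\,e^{-\theta c(K-k-1)}\right),
\end{equation}
which is \emph{strictly increasing in both $k$ and $s$}. Let $\bT_\theta$
be the policy that stops exactly where $\rho_\theta>1$. We first minimize
$L_{\bD}(\theta)$ for a fixed $\theta$.

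\begin{lemma}\label{lem}
For each $\theta>0$, the policy $\bT_\theta$ minimizes $L_{\bD}(\theta)$.
Every minimizer $\bD$ satisfies, at each state that it reaches,
\begin{equation}\label{eq:sign}
\bD_{k,s}=
\begin{cases}
0&\text{if }\rho_\theta(k,s)<1,\\
1&\text{if }\rho_\theta(k,s)>1.
\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Y_k=e^{-\theta cN_k(K-k)}$. Since
\[
Y_{k+1}=Y_k\,e^{\theta cN_k}\,e^{-\theta c(K-k-1)X_{k+1}},
\]
the mean of $Y_{k+1}-Y_k$ given $X_1,\dots,X_k$ is
\[
Z_k=Y_k\bigl(\rho_\theta(k,N_k)-1\bigr).
\]
The event $\{k<\nu\}$ depends only on $X_1,\dots,X_k$. Taking expectations
in $Y_\nu=1+\sum_{k<\nu}(Y_{k+1}-Y_k)$ therefore gives
\begin{equation}\label{eq:sum}
L_{\bD}(\theta)=1+\E\sum_{k<\nu}Z_k .
\end{equation}
Fix an outcome $(X_1,\dots,X_W)$. The numbers $Z_0,\dots,Z_{W-1}$ do not
depend on the policy, and the positive ones come last, because
$\rho_\theta(k,N_k)$ increases with $k$. Thus $\bT_\theta$ collects
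exactly the nonpositive terms, and so minimizes the sum in \eqref{eq:sum}
on every outcome. All outcomes have positive probability, so any minimizer
of $L_{\bD}(\theta)$ must also minimize the sum on every outcome. It can
then neither stop at a negative $Z_k$ nor continue at a positive one,
which is \eqref{eq:sign}.
\end{IEEEproof}

We can now prove the main result. The case $\ell=k$ of \eqref{eq:mono} is
Theorem~1 of \cite{VA}, and the case $j=i$ is Theorem~2 of \cite{VA}.

\begin{theorem}\label{th}
In the model of Section~\ref{sec:Problem}, let $\bD$ be any optimal policy
and let $\theta=\topt$. At the states that $\bD$ never reaches, give it
the entries of $\bT_\theta$. Then \eqref{eq:sign} holds at every state,
and for all states $(k,i)$ and $(\ell,j)$ with $\ell\ge k$ and $j\ge i$,
\begin{equation}\label{eq:mono}
\bD_{k,i}=1\ \Longrightarrow\ \bD_{\ell,j}=1 .
\end{equation}
Moreover, $\bT_\theta$ is itself optimal.
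\end{theorem}

\begin{IEEEproof}
No policy $\bG$ has an exponent above $\theta$, so \eqref{eq:root} gives
$f_{\bG}(\theta)\ge0=f_{\bD}(\theta)$. Hence $\bD$ minimizes
$L_{\bG}(\theta)$ over all $\bG$. Therefore \eqref{eq:sign} holds at the
reached states by Lemma~\ref{lem}, and at the others by construction. Now
let $\bD_{k,i}=1$ and $(\ell,j)\ne(k,i)$. Then
\[
\rho_\theta(\ell,j)>\rho_\theta(k,i)\ge1,
\]
so $\bD_{\ell,j}=1$. Finally, $\bT_\theta$ is also a minimizer, so
$f_{\bT_\theta}(\theta)=0$ and $\bT_\theta$ is optimal.
\end{IEEEproof}

Some convention for the unreached entries is implicit in \cite{VA}, and it
cannot be avoided. For $K=W=3$, the optimal policy $\bT_{\topt}$ stops at
$(1,1)$ and at $(2,1)$. It never reaches $(2,2)$, so writing $0$ there
preserves optimality and violates \eqref{eq:mono}. When both states are
reached, Theorem~\ref{th} gives \eqref{eq:mono} for every optimal matrix
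with no convention, however ties are broken.

The endpoints of $p$ are immediate. If $p=0$, no policy is stable. If
$p=1$, every policy stops at a deterministic time $n$, and agrees at its
reached states with the matrix that stops exactly when $s\ge n$. That
matrix satisfies \eqref{eq:mono}.

\section{Results and Discussion}\label{sec:Results}
In this section we record two consequences, neither of which is needed for
the proof above. First, Theorem~\ref{th} identifies the stopping boundary.
With $\theta=\topt$, it is optimal to stop exactly when
\[
s>-\frac{1}{\theta c}\log\left(q+p\,e^{-\theta c(K-k-1)}\right).
\]
The right-hand side is nonnegative, so this policy always continues at
$s=0$, as prescribed in \cite{VA}. By convexity, $f_{\bD}$ is negative on
$(0,\theta^*(\bD))$ for a stable $\bD$. Together with \eqref{eq:root} and
Lemma~\ref{lem}, this shows that a number $\theta>0$ lies below $\topt$ if
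and only if $f_{\bT_\theta}(\theta)<0$. Hence $\topt$ can be located by
bisection, with no search over matrices. Each step takes one evaluation of
$\Lambda_A$ and one pass through the $O(W^2)$ states.

Second, consider Algorithm~B of \cite{VA}, whose optimality was left open
there. It starts from the policy that continues only at $s=0$. It then
moves down column $1$, column $2$, and so on, changing ones to zeros as
long as this keeps the rows monotone and strictly increases $\theta^*$. An
accepted change is never reversed. However, a state that is worth
continuing from at the current exponent need not be so at the final one.

\begin{proposition}\label{prop}
For $K=W=10$, $c=1$ and $p=0.55$, there is an i.i.d.\ two-valued arrival
process for which Algorithm~B starts from a stable policy and returns a
policy that is not optimal.
\end{proposition}

\begin{IEEEproof}
Let $\theta_0=\log(p/q)=\log(11/9)$ and $\bT=\bT_{\theta_0}$. The ratio
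$\rho_\theta(7,1)=qe^{\theta}+pe^{-\theta}$ is below $1$ for
$0<\theta<\theta_0$ and above $1$ for $\theta>\theta_0$. Also, since
$(9/11)^7<1/4$,
\[
\rho_{\theta_0}(1,1)<\rho_{\theta_0}(2,2)
<\left(\tfrac{11}{9}\right)^2\left(0.45+\tfrac{0.55}{4}\right)<1 .
\]
For $0\le m\le7$, let $\bB_m$ continue exactly in column $0$ and at the
states $(k,1)$ with $1\le k\le m$. Each $\bB_m$ reaches and stops at
$(1,1)$ or $(2,2)$, so $L_{\bT}(\theta_0)<L_{\bB_m}(\theta_0)$ by
Lemma~\ref{lem}. Choose $a>1$ such that
\[
aL_{\bT}(\theta_0)<1<aL_{\bB_m}(\theta_0),\qquad 0\le m\le7 .
\]
In each period, independently, let $b$ packets arrive with probability
$\varepsilon=(a-1)/(e^{\theta_0b}-1)$, and none otherwise. Since
$\varepsilon b\to0$ as $b\to\infty$, we can fix $b$ so large that
$\varepsilon<1$ and all $\bB_m$ are stable. Then
$\Lambda_A(\theta_0)=\log a$, so
$f_{\bT}(\theta_0)<0<f_{\bB_m}(\theta_0)$, and hence
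\[
0<\theta^*(\bB_m)<\theta_0<\topt .
\]

Let $1\le m\le7$ and $\theta=\theta^*(\bB_{m-1})$. Passing from
$\bB_{m-1}$ to $\bB_m$ adds to \eqref{eq:sum} only the term of the reached
state $(m,1)$. This term is negative, because
$\rho_\theta(m,1)\le\rho_\theta(7,1)<1$. So
$\theta^*(\bB_m)>\theta^*(\bB_{m-1})$ by \eqref{eq:root}. Algorithm~B,
which starts from $\bB_0$, thus accepts $\bB_1,\dots,\bB_7$ in turn. Its
output reaches $(7,1)$ through $(6,0)$ and continues there, although
$\rho_{\topt}(7,1)>1$. By Theorem~\ref{th}, the output is not optimal.
\end{IEEEproof}

\section{Conclusion}\label{sec:Conclusions}
A policy with the largest LD exponent minimizes an exponential moment of
the service at that exponent. For i.i.d.\ channels and a stabilizable
queue with positive load, one telescoping sum solves this minimization,
and both structure theorems of \cite{VA} reduce to the monotonicity of the
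ratio \eqref{eq:rho}. The same ratio gives the optimal threshold and an
instance on which the greedy algorithm of \cite{VA} fails.

\end{document}
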